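# THE COST OF THREE-TERM RECURRENCES IN POLYNOMIAL ACCELERATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare three-term acceleration of a symmetrizable iteration with the acceleration that is minimax on the spectrum. The linear system may be singular. The parameters may depend on the whole spectrum, but not on the initial vector. For every spectrum, some scheme with nonnegative momentum is within a factor $\sqrt N$ of minimax at each of the first $N$ steps. We construct spectra on which every such scheme loses a factor $c\sqrt{N/\log N}$ at one of these steps. When negative momentum is allowed, we prove the weaker lower bound $cN^{1/32}$.

## §1. Introduction

In his study of singular systems, Cao [3, Definition 3.2] defines conjugate gradient (CG) acceleration by asking that the polynomial of each step be minimax on the spectrum. He then carries out CG by a three-term recurrence. These two descriptions differ. CG attains the minimax error at any given step, but for an initial vector which depends on the step [8]. This raises a question: how closely can one three-term recurrence follow the minimax polynomials through all the steps?

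On an interval there is no loss, as the Chebyshev semi-iterative method shows [6]. On several intervals the minimax polynomials [4] generally have no three-term recurrence, and orthogonal polynomials are used instead [2, 11]. Momentum with cyclic step sizes attains the optimal asymptotic rate on suitable polynomial preimages of an interval [7]. On certain Cantor sets, orthogonal and minimax polynomials agree in the degrees $2^s$ [1]. These results leave open whether a constant factor can always be achieved. We know of no earlier lower bound that grows with the number of steps and holds for every choice of parameters.

We show that, for schemes with nonnegative momentum, the unavoidable loss over $N$ steps on the worst spectrum lies between $c\sqrt{N/\log N}$ and $\sqrt N$ (Theorems 2.1 and 5.1). This class contains all Richardson iterations and the CG polynomials of every initial vector. For momentum of either sign we obtain $cN^{1/32}$, and we do not determine the best exponent. Both lower bounds hold infinitely often on a typical compact set in the sense of Baire (Theorem 5.2). The upper bound adapts a known argument from experimental design. The lower bounds are the main contribution.

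Throughout, $\|p\|_E=\max_E|p|$. For a finite set $X\subset\mathbb R$ we put $\omega_X(t)=\prod_{x\in X}(t-x)$ and $V(X)=\prod_{x<y}(y-x)$. Distances between compact sets are Hausdorff distances.

## §2. Three-Term Schemes

Let $Ax=b$ be consistent, and let $T=I-HA$ be the matrix of a basic iteration. As in [3], assume that $HA$ and $A$ have the same null space and that $WHAW^{-1}$ is symmetric positive semidefinite for some nonsingular $W$. Let $E\subset(0,\infty)$ be the set of nonzero eigenvalues of $HA$.

Let $x^*$ be the solution for which $x^0-x^*$ lies in the range of $HA$. A polynomial acceleration gives
$$x^\nu-x^*=p_\nu(HA)(x^0-x^*),\qquad \deg p_\nu\le\nu,\quad p_\nu(0)=1.$$
Its worst error reduction in the norm $\|Wx\|_2$ is exactly $\|p_\nu\|_E$. The best possible value is
$$m_\nu(E)=\min\{\|p\|_E:\ \deg p\le\nu,\ p(0)=1\}.$$
We use this notation for any compact $E\subset(0,\infty)$.

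**Definition 2.1.** A *scheme* is an iteration
$$x^{\nu+1}=x^\nu+\alpha_\nu H(b-Ax^\nu)+\beta_\nu(x^\nu-x^{\nu-1})$$
with fixed real parameters and $\beta_0=0$. Equivalently, $p_0=1$ and
$$p_{\nu+1}=(1+\beta_\nu-\alpha_\nu t)p_\nu-\beta_\nu p_{\nu-1}.\tag{2.1}$$
It has *nonnegative momentum* if all $\beta_\nu\ge0$. The signs of the $\alpha_\nu$ are unrestricted.

For a probability measure $\mu$ on $E$, let
$$e_\nu(\mu)^2=\min\Big\{\int p^2d\mu:\ \deg p\le\nu,\ p(0)=1\Big\}.$$
As long as $e_\nu>0$, the minimizers are orthogonal with respect to $t\,d\mu$, and they satisfy (2.1) with $\beta_\nu\ge0$. They are the CG polynomials when $\mu$ is the spectral distribution of the energy of the initial error.

The next proof is that of the Kiefer–Wolfowitz equivalence theorem [9], in its form for several models [10]. See [5] for related extrapolation designs.

**Theorem 2.1.** *Let $E\subset(0,\infty)$ be compact with more than $N$ points. There is a scheme with nonnegative momentum such that*
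$$\|p_\nu\|_E\le\sqrt N\,m_\nu(E),\qquad1\le\nu\le N.$$
*If $E$ is infinite, there is also one with $\|p_\nu\|_E=O(\sqrt\nu\log\nu)\,m_\nu(E)$ as $\nu\to\infty$.*

*Proof.* Let $\theta_\nu>0$ and $\sum\theta_\nu\le1$. The function $\sum_{\nu=1}^N\theta_\nu\log e_\nu(\mu)^2$ is upper semicontinuous, and it attains a finite maximum at some $\mu$. The Gram matrices there are nonsingular, and the derivative of $e_\nu^2$ in the direction $\delta_t-\mu$ is $p_\nu(t)^2-e_\nu^2$. Hence
$$\sum_{\nu=1}^N\theta_\nu\,p_\nu(t)^2/e_\nu^2\le1,\qquad t\in E.$$
Since $e_\nu\le m_\nu$, we get $\|p_\nu\|_E\le\theta_\nu^{-1/2}m_\nu$. For the first assertion take $\theta_\nu=1/N$.

For the second, take $\theta_\nu$ proportional to $1/(\nu\log^2(\nu+1))$ and let $N\to\infty$ along a diagonal subsequence. All zeros stay in the convex hull of $E$, so the degrees and (2.1) are preserved. ∎

## §3. Recurrences with Nonnegative Coefficients

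We first work with monic polynomials and weights. Both changes are removed in §5.

A *system* $S=(X,w)$ is a set $X$ of $n$ real points with a weight $w>0$. Put $\|p\|=\max_Xw|p|$. For $0\le k<n$, let $c_k(S)$ be the least norm of a monic polynomial of degree $k$. By the alternation theorem,
$$\frac1{c_k}=\min_{\Omega\subset X,\ |\Omega|=k+1}\ \sum_{x\in\Omega}\frac1{w(x)|\omega_\Omega'(x)|}.\tag{3.1}$$

**Definition 3.1.** A *recurrence* on $S$ is a sequence with $q_{-1}=0$, $q_0=1$, $q_n=\omega_X$ and
$$q_{k+1}=(t-b_k)q_k-a_kq_{k-1},\qquad a_k,b_k\in\mathbb R.\tag{3.2}$$
Let $\ell(S)$ be the infimum of $\max_{0\le k<n}\|q_k\|/c_k$ over all recurrences. Let $\ell_+(S)$ be the infimum over those with all $a_k\ge0$.

In this section a *measure* $\mu$ gives positive mass to every point of $X$. Let $q_k$ be its monic orthogonal polynomials, $h_k=\int q_k^2d\mu$, and $\mu_\Omega$ the product of the masses in $\Omega$. Heine's formulas [12, §2.2] state that
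$$\Delta_k:=h_0\cdots h_{k-1}=\sum_{|\Omega|=k}\mu_\Omega V(\Omega)^2,\qquad q_k=\frac1{\Delta_k}\sum_{|\Omega|=k}\mu_\Omega V(\Omega)^2\omega_\Omega.\tag{3.3}$$
Define the loss and the normalized squared norm by
$$\Lambda_k=\|q_k\|/c_k,\qquad g_k=h_k/c_k^2.$$
To *rescale* a system is to dilate $X$ by $\rho>0$ and multiply $w$ by $\gamma>0$. This multiplies $c_k$ by $\gamma\rho^k$ and preserves all $\Lambda_k$ and $g_k/g_l$.

The construction rests on a conflict. In Lemma 3.2, a small loss prevents $g_k$ from falling sharply at the last step. In Lemma 3.3, $g_k$ falls for every measure. We shall chain copies of the second system between the last two steps of the first.

**Lemma 3.1.** *$\ell_+(S)$ is the infimum of $\max_k\Lambda_k$ over all measures.*

*Proof.* Every measure gives a recurrence with $a_k>0$. Conversely, split the Jacobi matrix of a recurrence with $a_k\ge0$ at its zero off-diagonal entries. Let the blocks have characteristic polynomials $\chi_i$ and spectral measures $\mu_i$. Their supports $X_i$ partition $X$. Each $q_k$ with $k<n$ is $\chi_1\cdots\chi_{i-1}$ times an orthogonal polynomial of $\mu_i$ of degree less than $|X_i|$.

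Take $\mu=\sum_i\eta^i(\chi_1\cdots\chi_{i-1})^{-2}\mu_i$ and let $\eta\to0$. By comparison with $q_k$, the $k$th orthogonal polynomial of $\mu$ tends to zero on $X_1,\dots,X_{i-1}$ and stays bounded on $X_i$. Any limit of it, divided by $\chi_1\cdots\chi_{i-1}$, is a monic polynomial of least $L^2(\mu_i)$ norm. Hence it tends to $q_k$. ∎

**Lemma 3.2.** *Let $X=\{1,\dots,d\}$, $d\ge2$, and $w=1/|\omega_X'|$. If $\Lambda_{d-1}\le d/2$, then $g_{d-1}\ge g_{d-2}/(4d^2)$.*

*Proof.* By (3.1), $c_{d-1}=1/d$. A monic $p$ of degree $d-2$ satisfies $\sum xp(x)/\omega_X'(x)=1$, so $c_{d-2}\ge d^{-2}$.

Orthogonality gives $\mu(x)q_{d-1}(x)=h_{d-1}/\omega_X'(x)$. Thus
$$u_x:=\mu(x)q_{d-1}(x)^2/h_{d-1}=w(x)|q_{d-1}(x)|$$
is a probability distribution with $u_x\le1/2$. Its variance is at least $\frac12(1-\sum u_x^2)\ge\frac14$. On $X$ we have $(t-b_{d-1})q_{d-1}=(h_{d-1}/h_{d-2})q_{d-2}$. Therefore
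$$h_{d-1}/h_{d-2}=\sum u_x(x-b_{d-1})^2\ge1/4.\qquad∎$$

Fix an integer $G\ge2$. Let $Y_0=\{y_0,\dots,y_{G-1}\}$ be the zeros of the Chebyshev polynomial $T_G$, with unit weight. The polynomials $T_k$, $k<G$, are orthogonal for the counting measure on $Y_0$. Their squared norms are $G$ for $k=0$ and $G/2$ otherwise. Hence every system with unit weight and $Y_0\subset X\subset[-1,1]$ satisfies
$$2^{-k}\le c_k\le2^{1-k}\quad(k<G),\qquad V(Y_0)^2\ge2(G/2)^G\prod_{k<G}c_k^2.\tag{3.4}$$
Multiplying $q_l$ by a monic Chebyshev polynomial gives $h_k\le4^{1-k+l}h_l$. For such a system and every measure, therefore,
$$g_k\le16g_l,\qquad l\le k<G.\tag{3.5}$$
We write $\Gamma=(g_0\cdots g_{G-1})^{1/G}$.

**Lemma 3.3.** *There are $\delta>0$ and a system $Z$ of $2G$ points, with unit weight and $Y_0\subset Z\subset[-1,1]$, such that $\delta^{l+1}\le c_{G+l}\le2\delta^{l+1}$ for $0\le l<G$, and every measure satisfies*
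$$\Gamma\ge\frac G8\,(g_G\cdots g_{2G-1})^{1/G}.$$

*Proof.* Put $V_0=V(Y_0)$ and $D_l=|\omega_{Y_0}'(y_l)|\prod_{i<l}|y_l-y_i|$, so that $\prod D_l=V_0^3$. Let
$$\sigma_l=3\delta^{l+1}/D_l,\qquad\tilde Y=\{y_l+\sigma_l\},\qquad Z=Y_0\cup\tilde Y.$$
As $\delta\to0$, we have $c_{G+l}\sim\sigma_lD_l/2$. For the lower estimate, use (3.1) with $\Omega=Y_0\cup\{y_i+\sigma_i:i\le l\}$. For the upper one, use the polynomial with zeros $y_i$ $(i\ne l)$, $y_i+\sigma_i$ $(i<l)$ and $y_l+\sigma_l/2$.

Bound $\Delta_G$ below once by the term $\Omega=Y_0$ of (3.3), and once by the term $\Omega=\tilde Y$. The masses cancel in the quotient
$$\frac{\Delta_G^2}{\Delta_{2G}}\ge\frac{V_0^2\,V(\tilde Y)^2}{V(Z)^2}\sim\frac1{V_0^4\prod\sigma_l^2}.$$
By (3.4), uniformly in the measure,
$$\frac{g_0\cdots g_{G-1}}{g_G\cdots g_{2G-1}}\ge(1+o(1))\frac{4^{-G}V_0^2}{\prod_{k<G}c_k^2}\ge(2+o(1))(G/8)^G.$$
Any small $\delta$ will do. ∎

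We now join two systems $Y$ and $Z$. Fix integers $s\ge1$ and $j_0\ge0$. Their *join* consists of $\varepsilon Y$ with the weight of $Y$, and $1+\varepsilon^sZ$ with the weight of $Z$ multiplied by $\varepsilon^{-sj_0}$. Superscripts $Y,Z$ refer to these two parts and to the restrictions of a measure to them. Thus
$$c_i^Y=\varepsilon^ic_i(Y),\qquad c_j^Z=\varepsilon^{s(j-j_0)}c_j(Z).$$

Call the degrees $i<|Y|$ and $j<|Z|$ *stages*, and list them by increasing power of $\varepsilon$. Two stages with the same power form a *tie*. We assume that in each tie one of $c_i^Y,c_j^Z$ is at least $3M$ times the other, where $M\ge1$. The stage with the larger number is *heavy* and is listed first. The other is *light*.

Number the list $k=0,1,\dots$. Let $c_k^*,h_k^*,g_k^*,\Lambda_k^*$ denote the quantities of the $k$th stage, computed in its own part. Unmarked quantities belong to the join.

**Lemma 3.4.** *If stage $k$ is not light, then $c_k/c_k^*\to1$ as $\varepsilon\to0$. Given $\eta>0$, for all small $\varepsilon$ every measure on the join with $\max_k\Lambda_k\le M$ satisfies:*

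(i) *$\frac12\le g_k/g_k^*\le2$ for all $k$;*

(ii) *in each tie, $h^*_{\rm light}\le h^*_{\rm heavy}$;*

(iii) *$\Lambda_k^*\le2\Lambda_k$ if stage $k$ is light, and $\Lambda_k^*\le\Lambda_k+\eta$ otherwise.*

*Proof.* All estimates below are uniform in the measure. Say that stage $k$ has *position* $(i,j)$ if $i$ stages of $Y$ and $j$ stages of $Z$ precede it. We argue for stages of $Y$. The argument for $Z$ is the same, with the scale $\varepsilon^s$. Terms with indices out of range are omitted.

*The numbers $c_k$.* Apply (3.1) to the union of optimal sets of $i+1$ and $j$ points in the two parts. For an upper bound, multiply their minimal polynomials of degrees $i$ and $j$. Distances between the parts are $1+O(\varepsilon)$, so
$$(1-O(\varepsilon))\big(1/c_i^Y+1/c_{j-1}^Z\big)^{-1}\le c_k\le(1+O(\varepsilon))\max(c_i^Y,c_j^Z).$$
Thus $c_k/c_k^*\to1$ unless the stage is light. For a light stage the ratio lies between $3/4-o(1)$ and $1+o(1)$.

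*Expansion of $q_k$.* In (3.3), collect the sets having $u$ points in the first part and $v$ in the second. Their contribution to $\Delta_{u+v}$ is
$$\pi_{uv}\Delta_{u+v}=(1+O(\varepsilon))\,h_0^Y\cdots h_{u-1}^Y\,h_0^Z\cdots h_{v-1}^Z,\tag{3.6}$$
where $\pi_{uv}>0$ and $\sum_{u+v=k}\pi_{uv}=1$. On the first part, with errors measured in its norm,
$$q_k=\sum_{u+v=k,\ u<|Y|}\pi_{uv}\big((-1)^vq_u^Y+O(\varepsilon c_u^Y)\big).\tag{3.7}$$
The polynomials $\varepsilon^{-u}q_u^Y(\varepsilon y)$ are monic with bounded zeros, so they form a uniformly well conditioned basis on $Y$. Hence (3.7), its analogue for $Z$, and $\Lambda_k\le M$ give
$$\pi_{uv}c_u^Y=O(c_k),\qquad\pi_{uv}c_v^Z=O(c_k),\qquad u+v=k.\tag{3.8}$$

*The dominant term.* Let $\pi^{(k)}$ be the value of $\pi$ at the position of stage $k$, and put $\pi^{(|Y|+|Z|)}=1$. For any other pair with $u+v=k$, either stage $u$ of $Y$ or stage $v$ of $Z$ precedes stage $k$. By (3.8), $\pi_{uv}=O(\varepsilon)$ unless that earlier stage is tied with stage $k$. In particular, $\pi^{(k)}\to1$ if stage $k$ is not light.

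Suppose that stage $k$ is a heavy stage of $Y$, at position $(i,j)$. In the expansion (3.7) of $q_{k+1}$, the terms with $u>i$ are $O(\varepsilon c_i^Y)$. So are all the errors, by (3.8). What remains has degree $i$ and leading coefficient $\pm\pi_{i,j+1}$. Therefore
$$\pi_{i,j+1}c_i^Y\le Mc_{k+1}+O(\varepsilon c_i^Y)\le(1/3+o(1))c_i^Y.$$
It follows that $\pi^{(k+1)}\ge2/3-o(1)$ at the light stage $k+1$.

*Conclusion.* For any stage $k$ of $Y$, at position $(i,j)$, formula (3.6) gives
$$\frac{h_k}{h_i^Y}\sim\frac{\pi^{(k)}}{\pi^{(k+1)}},\qquad\frac{h_j^Z}{h_i^Y}\sim\frac{\pi_{i,j+1}}{\pi^{(k+1)}}\le\frac12+o(1).\tag{3.9}$$
The second relation proves (ii). Two consecutive stages are never both light, so the first gives $2/3-o(1)\le g_k/g_k^*\le16/9+o(1)$. This proves (i).

The diameters of the parts give $h_{u+1}^Y=O(\varepsilon^2h_u^Y)$ and $h_{v+1}^Z=O(\varepsilon^{2s}h_v^Z)$. By (3.6) and (3.9), $\pi_{i-l,j+l}=O(\varepsilon^{2l})$ for $l\ge1$, whereas $c_{i-l}^Y=O(\varepsilon^{-l}c_i^Y)$. Thus (3.7) reduces to
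$$q_k=\pm\pi^{(k)}q_i^Y+o(c_i^Y)$$
on the first part. Hence $\pi^{(k)}\Lambda_k^*\le\Lambda_k+o(1)$. Since $\Lambda_k\ge1$, this proves (iii). ∎

**Theorem 3.1.** *For every integer $L\ge2$ there is a system $S$ with $O(L^2\log L)$ points and $\ell_+(S)\ge L$.*

*Proof.* Put $M=4L$, $G=64(18M)^2$ and $\lambda_r=(1+2^{-r})L$. We construct systems $Y_r$ with $(2r+1)G$ points and the following two properties.

(a) For some $\gamma,\rho>0$, we have $\gamma\rho^k\le c_k\le3\gamma\rho^k$ for $k<G$.

(b) If a measure has $\Lambda_k\le2\lambda_r$ for $k<G$ and $\Lambda_k\le\lambda_r$ for $k\ge G$, then
$$2^{r-4}g_{\rm last}\le\Gamma\le64g_0.$$

Here "last" denotes the degree $|Y_r|-1$. By (3.4) and (3.5), $Y_0$ has both properties.

Given $Y=Y_r$, rescale the system $Z$ of Lemma 3.3 so that
$$3M\le c_{G+l}(Z)/c_l(Y)\le18M,\qquad0\le l<G.$$
Let $Y_{r+1}$ be their join, with $s=1$, $j_0=G$ and small $\varepsilon$. The first $G$ stages of $Z$ come first and are not tied, which gives (a). The last $G$ stages of $Z$ are the heavy partners of the first $G$ stages of $Y$. The final stage is the last stage of $Y$.

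Take a measure satisfying the hypothesis of (b) for $r+1$. By Lemma 3.4(iii) with $\eta=\lambda_r-\lambda_{r+1}$, its restriction to $Y$ satisfies the hypothesis for $r$. Part (ii) gives $g_l^Y\le(18M)^2g_{G+l}^Z$. Part (i) and Lemma 3.3 now give
$$\Gamma\ge\tfrac12\Gamma^Z\ge\frac{G\,\Gamma^Y}{16(18M)^2}=4\Gamma^Y\ge2^{r-2}g^Y_{\rm last}\ge2^{r-3}g_{\rm last}.$$
By (3.5), also $\Gamma\le2\Gamma^Z\le32g_0^Z\le64g_0$. This completes the induction.

Finally, let $Y=Y_r$ have $n$ points, and let $Z$ be the system of Lemma 3.2 with $d=4L$. Rescale $Z$ so that
$$c_{d-2}(Z)=3Mc_0(Y),\qquad c_{d-1}(Z)=c_{n-1}(Y)/(3M).$$
Let $S$ be their join, with $s=n-1$, $j_0=d-2$ and small $\varepsilon$. There are two ties. The light stages are the first stage of $Y$ and the last stage of $Z$.

Suppose that a measure on $S$ has all $\Lambda_k\le L$. By Lemma 3.4(iii), property (b) applies to $Y$ and Lemma 3.2 applies to $Z$. Using Lemma 3.4(ii) at both ties, we obtain
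$$\frac{g_{d-2}^Z}{4d^2}\le g_{d-1}^Z\le9M^2g_{n-1}^Y\le9M^22^{10-r}g_0^Y\le81M^42^{10-r}g_{d-2}^Z.$$
This is impossible for a suitable $r=6\log_2L+O(1)$. Lemma 3.1 gives $\ell_+(S)\ge L$, and $S$ has $(2r+1)G+d$ points. ∎

## §4. Recurrences with Coefficients of Either Sign

The preceding proof uses the positivity of the terms in (3.3). For general recurrences we use a determinant bound which multiplies under polynomial preimages. All weights in this section equal 1.

Let $\mathcal U(X)$ consist of the complex square matrices $U$, with columns indexed by a nonempty subset of $X$, such that $U^TU=I$, all $U_{kx}^2$ are real, and $U\operatorname{diag}(x)U^T$ is tridiagonal. If $U$ has order $d$, put
$$\kappa(U)=\max_\sigma\prod_k|U_{k,\sigma(k)}|,$$
where $\sigma$ runs over the bijections from rows to columns. Each entry of $U$ equals its cofactor up to sign, so
$$|U_{kx}|^2\le(d-1)!\,\kappa(U).\tag{4.1}$$
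For $|X|=n$, define
$$\varphi(X)=\inf_{U\in\mathcal U(X)}\kappa(U)^{1/d},\qquad\tau(X)=\Big(V(X)\Big/\prod_{k<n}c_k\Big)^{1/n}.$$

**Lemma 4.1.** $\ell(X)\ge\tau(X)\varphi(X)$.

*Proof.* Given a recurrence, let $J$ be the complex symmetric tridiagonal matrix with diagonal $b_k$ and off-diagonal $\sqrt{a_k}$. Its eigenvalues are simple and form $X$, so $J=U\operatorname{diag}(x)U^T$ with $U^TU=I$. The numbers $U_{kx}^2$ are residues of the diagonal entries of $(z-J)^{-1}$. They are therefore real and continuous in the coefficients.

If no $a_k$ vanishes, $U$ is obtained from $(q_k(x))$ by scaling rows and columns. Comparing determinants gives
$$\prod_k|U_{k,\sigma(k)}|=V(X)^{-1}\prod_k|q_k(\sigma(k))|.\tag{4.2}$$
By continuity, with the eigenvalues allowed to move, this holds in general. Thus $\prod_{k<n}\|q_k\|\ge V(X)\varphi(X)^n$. ∎

**Lemma 4.2.** *Let $X,Y\subset\mathbb R$ be finite, and let $Z_\varepsilon=\omega_X^{-1}(\varepsilon Y)$. As $\varepsilon\to0$,*
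$$\liminf\tau(Z_\varepsilon)\ge\tau(X)\tau(Y),\qquad\liminf\varphi(Z_\varepsilon)\ge\varphi(X)\varphi(Y).$$

*Proof.* For small $\varepsilon$ the points of $Z_\varepsilon$ are real and equal $x+\varepsilon y/\omega_X'(x)+O(\varepsilon^2)$. Label them by the pairs $(x,y)$.

The number $\tau(X)^{|X|}$ is the maximum of $|\det(f_i(x))|$ over polynomials with $\deg f_i\le i$ and $\|f_i\|\le1$. Take maximizing families $f_i$ for $X$ and $\tilde f_j$ for $Y$. The product $f_i(t)\tilde f_j(\omega_X(t)/\varepsilon)$ has degree at most $i+j|X|$. The matrix of values of these products tends to the Kronecker product of the two maximizing matrices. This proves the first inequality.

For the second, take nearly minimizing matrices $U_\varepsilon\in\mathcal U(Z_\varepsilon)$, with tridiagonal matrices $J_\varepsilon$. Since $\varphi\le1$, (4.1) lets us pass to a subsequence on which the order $d$ and the column labels are fixed and $U_\varepsilon\to U$.

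The limit $J_0=U\operatorname{diag}(x)U^T$ is tridiagonal and diagonalizable. Split it at its zero off-diagonal entries. Each block $h$ has simple eigenvalues in $X$, and hence a complex orthogonal eigenvector matrix $U^h$. Comparing the two bases of each eigenspace gives
$$U_{k,(x,y)}=U^h_{kx}C^x_{hy}\qquad(k\text{ in block }h).\tag{4.3}$$
Here $C^x$ is complex orthogonal, and its rows are indexed by the blocks having the eigenvalue $x$. Squaring (4.3) and summing over $y$ shows that $(U^h_{kx})^2$ is real. Then $(C^x_{hy})^2$ is real too. In particular, $U^h\in\mathcal U(X)$.

We claim that $B=C^x\operatorname{diag}(y)(C^x)^T$ is tridiagonal. Let $h<h'<h''$ be row indices of $C^x$. Choose rows $i<j<k$ in these blocks at which the block eigenvectors for $x$ are nonzero. By the cofactor formula for a tridiagonal matrix, $R=(z-J_\varepsilon)^{-1}$ satisfies
$$R_{ij}R_{jk}=R_{ik}R_{jj}.$$
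Put $z=x+\varepsilon u/\omega_X'(x)$, multiply by $\varepsilon^2$, and pass to the limit. By (4.3), $P=(u-B)^{-1}$ satisfies
$$P_{hh'}P_{h'h''}=P_{hh''}P_{h'h'}.$$
As $u\to\infty$, the left side is $O(u^{-4})$ and the right side is $B_{hh''}u^{-3}+O(u^{-4})$. Thus $B_{hh''}=0$, and $C^x\in\mathcal U(Y)$.

Composing the best bijections for the matrices $U^h$ and $C^x$ gives
$$\kappa(U)\ge\prod_h\kappa(U^h)\prod_x\kappa(C^x)\ge(\varphi(X)\varphi(Y))^d.\qquad∎$$

**Lemma 4.3.** *For $X=\{0,1,3\}$ we have $\tau^3=4$ and $\varphi^3\ge5/18$.*

*Proof.* Here $V=6$ and $(c_0,c_1,c_2)=(1,3/2,1)$, so $\tau^3=4$. Matrices of order 1 have $\kappa=1$, and those of order 2 have $\kappa\ge1/2$. Both bounds suffice.

In order 3, the diagonals of $J=U\operatorname{diag}(x)U^T$ and $J^2$ are real, so $J$ comes from a real recurrence. By (4.2),
$$6\kappa=\max_{x\ne y}|q_1(x)q_2(y)|.$$
Suppose that $6\kappa<5/3$. Let $u=b_0$ and $v=b_2$. The identity $q_2(0)/3-q_2(1)/2+q_2(3)/6=1$ gives
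$$\frac35<\frac1{3\max(|u-1|,|u-3|)}+\frac1{2\max(|u|,|u-3|)}+\frac1{6\max(|u|,|u-1|)}.$$
The right side is at most $4/9$ for $u\le0$, and at most $22/45$ for $u\ge5/2$. On $[3/4,1]$ it is convex, with end values $16/27$ and $7/12$. Hence $u\in(0,3/4)\cup(1,5/2)$. Reversing the rows of $U$ shows the same for $v$.

From $\omega_X=(t-v)q_2-a_2(t-u)$ we get $a_2(u-v)=\omega_X(v)\ne0$. For $\{x,y,z\}=X$ it follows that
$$|q_1(x)q_2(y)|=\frac{|(x-u)(y-u)(x-v)(z-v)|}{|u-v|}.$$
We may assume $u>v$. If $u<3/4$, the triple $(x,y,z)=(3,0,1)$ gives at least 4. If $v>1$, the triple $(0,1,3)$ gives at least $v^2(3-v)\ge2$.

In the remaining case, $v<3/4$ and $u>1$. The triples $(0,1,3)$, $(1,0,3)$ and $(3,0,1)$ give
$$6\kappa\ge\frac{u(3-v)}{u-v}\max\{(u-1)\max(v,1-v),\ (3-u)(1-v)\}.$$
With the common factor included, the first expression increases with $u$ and the second decreases. The bound is therefore least where they agree.

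For $v\le1/2$ they agree at $u=2$, with value $2(3-v)(1-v)/(2-v)\ge5/3$. For $1/2\le v<3/4$ they agree at $u=3-2v$, with value
$$\tfrac53+\tfrac23(v-\tfrac12)(2v^2-8v+5)\ge\tfrac53.$$
Every case contradicts $6\kappa<5/3$. ∎

Since $(10/9)^{1/3}>3^{1/32}$, Lemma 4.3 and repeated use of Lemma 4.2, followed by Lemma 4.1, prove the following result.

**Theorem 4.1.** *For every integer $s\ge1$ there is a set $X$ of $3^s$ points with $\ell(X)\ge3^{s/32}$.*

## §5. Lower Bounds for Three-Term Schemes

We return to the polynomials normalized by $p_\nu(0)=1$.

**Lemma 5.1.** *Let $S=(X,w)$ have $n$ points, let $0<2L<\ell_+(S)$, and let $F\subset(0,\infty)$ have $K+1$ points. Arbitrarily near $F$ there is a set $\tilde F$ of $K+2n$ points with the following property. For every compact $E$ sufficiently near $\tilde F$, every scheme with nonnegative momentum satisfies*
$$\|p_\nu\|_E>L\,m_\nu(E)\quad\text{for some }K<\nu\le K+2n.$$
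*If $2L<\ell(S)$, the same holds for all schemes.*

*Proof.* We prove the first statement. For the second, omit the sign conditions.

*Removal of the weight.* Put $\sigma_x=\eta w(x)/|\omega_X'(x)|$, and give $Z=X\cup\{x+\sigma_x\}$ unit weight. Set $c_{2n}(Z)=0$. We claim that, for small $\eta$, there are no monic polynomials $P_n,\dots,P_{2n}$ of degrees $n,\dots,2n$ which satisfy (3.2) with $a_k\ge0$ for $n<k<2n$ and
$$\|P_k\|_Z\le Lc_k(Z),\qquad n\le k\le2n.\tag{5.1}$$

Suppose that they exist for a sequence $\eta\to0$. Multiplying a minimal polynomial of $S$ by $\omega_X$ shows that
$$c_{n+k}(Z)\le\eta c_k(S)+O(\eta^2),\qquad k<n.$$
Thus $P_{n+k}=O(\eta)$ on $Z$, and its divided difference over each pair $x,x+\sigma_x$ is bounded. By Newton's interpolation formula its coefficients are bounded. Along a subsequence, $P_{n+k}\to\omega_Xq_k$, where $q_k$ is monic of degree $k$. Also $P_{2n}=\omega_Z\to\omega_X^2$.

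The $q_k$ form a recurrence on $S$ with $a_k\ge0$. The limits of the divided differences give $w(x)|q_k(x)|\le2Lc_k(S)$. This contradicts $2L<\ell_+(S)$ and proves the claim. Fix such a set $Z$.

*Normalization at zero.* Choose $x_0\in F$, and put
$$F_\delta=(F\setminus\{x_0\})\cup(x_0+\delta Z),\qquad f=\omega_{F\setminus\{x_0\}},\qquad\gamma_k=\frac{f(x_0)}{f(0)}\Big(-\frac\delta{x_0}\Big)^k.$$
Suppose that, for a sequence $\delta\to0$, there are sets $E$ within $\delta^{2n+1}$ of $F_\delta$ and schemes violating the conclusion.

Let $C_k$ be the minimal monic polynomial of $Z$, with $C_{2n}=\omega_Z$. Normalizing $f(t)C_k((t-x_0)/\delta)$ at zero gives
$$\|p_{K+k}\|_E\le Lm_{K+k}(E)\le L|\gamma_k|\big(c_k(Z)+o(1)\big),\qquad n\le k\le2n.\tag{5.2}$$

Interpolate $p_{K+k}$ at $0$, at $K$ points of $E$ next to those of $F\setminus\{x_0\}$, and at $k$ points of $E$ next to fixed distinct points of $x_0+\delta Z$. Substitute $t=x_0+\delta u$ in Lagrange's formula and divide by $\gamma_k$. As polynomials in $u$, the terms behave as follows.

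- The term of the node $0$ tends to a monic polynomial of degree $k$.
- The terms of the $K$ outer nodes tend to zero, since both their data and their cardinal polynomials are $O(\delta^k)$.
- The terms of the $k$ inner nodes are bounded, and their limits have degree less than $k$.

Along a subsequence, therefore, $p_{K+k}(x_0+\delta u)/\gamma_k$ tends to a monic polynomial $P_k$ of degree $k$. By (5.2) it satisfies (5.1).

The substitution turns (2.1) into a three-term relation with last coefficient $-\beta_{K+k}(x_0/\delta)^2$. Its coefficients converge, because $uP_k,P_k,P_{k-1}$ are linearly independent. Hence the $P_k$ satisfy (3.2) with $a_k\ge0$, contrary to the choice of $Z$. We may take $\tilde F=F_\delta$ for any small $\delta$. ∎

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for every $N\ge2$ and every nondegenerate interval $I\subset(0,\infty)$, the following hold.*

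(i) *There is a set $E\subset I$ of $N+1$ points on which every scheme with nonnegative momentum satisfies*
$$\max_{1\le\nu\le N}\frac{\|p_\nu\|_E}{m_\nu(E)}\ge c\sqrt{\frac N{\log N}}.$$

(ii) *There is a set $E\subset I$ of $N+1$ points on which this maximum is at least $cN^{1/32}$ for every scheme.*

*Proof.* Each ratio is at least 1, so we may assume that $N$ is large. Theorem 3.1 gives a system with $2n\le N$ for which $\ell_+(S)$ is at least a constant times $\sqrt{N/\log N}$. Apply Lemma 5.1 with $L=\ell_+(S)/3$ and with $F$ a single interior point of $I$. Then add points very near $\tilde F$ until there are $N+1$. For (ii), use Theorem 4.1 in the same way. ∎

**Corollary.** *For every $N\ge2$ there is a singular symmetric positive semidefinite matrix of order $N+2$ such that, whatever the initial vector, one of the first $N$ CG polynomials has norm at least $c\sqrt{N/\log N}$ times the minimax value on the nonzero spectrum. If CG terminates early, its last polynomial is repeated.*

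*Proof.* Take $H=I$, and let $A$ be diagonal with eigenvalues $\{0\}\cup E$, where $E$ is the set in Theorem 5.1(i). ∎

The corollary concerns the size of the CG polynomials on the whole spectrum. For its own initial vector, CG still meets the minimax bound in the energy norm.

Lemma 5.1 allows the construction to be inserted into any finite set. This gives our last result.

**Theorem 5.2.** *Let $0<a<b$, and let $\mathcal K$ be the complete metric space of nonempty compact subsets of $[a,b]$. There is a dense $G_\delta$ subset of $\mathcal K$, consisting of infinite sets $E$, on which every scheme with nonnegative momentum satisfies*
$$\|p_\nu\|_E>c\sqrt{\nu/\log\nu}\;m_\nu(E)$$
*for infinitely many $\nu$, and every scheme satisfies $\|p_\nu\|_E>c\,\nu^{1/32}m_\nu(E)$ for infinitely many $\nu$. Here $c>0$ is an absolute constant.*

*Proof.* For $j\ge3$, let $\mathcal G_j$ be the interior of the collection of sets on which every scheme with nonnegative momentum satisfies the first inequality for some $\nu\ge j$.

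Finite sets $F\subset(a,b)$ with $K+1>j$ points are dense in $\mathcal K$. Given such an $F$, apply Theorem 3.1 with $L\ge K$, and then Lemma 5.1 with $L/3$. On a nonempty open set arbitrarily near $F$, the ratio exceeds $L/3$ at a step with
$$j\le\nu\le K+2n=O(L^2\log L).$$
Hence $\mathcal G_j$ is dense if $c$ is small enough. Theorem 4.1 gives dense open sets for the second inequality in the same way. The sets with more than $j$ points also form a dense open collection. Baire's theorem, applied to all these collections, completes the proof. ∎
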